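# Minimax Optimality of the Balanced Rate for Ill-Posed Problems in F-Normed Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bauer and Munk measure parameter choice rules in metric spaces against the rate at which approximation error and propagated noise balance. We show that for spectral cut-off and Gaussian white noise no estimator improves on this rate, formed with the exact noise term, by more than a constant factor on the corresponding approximation class. This holds for every metric given by an F-norm, and the constant depends only on the moment used in the risk. Among independent, identically distributed symmetric noises we characterize those for which the same is true. For norms in which Gaussian noise concentrates, the best asymptotic constant is $1/\sqrt2$. Without translation invariance the rate can be improved by a power of the noise level.

AMS-Classification: 47A52, 65J22, 62C20, 46A16

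Keywords: Regularization in metric spaces, minimax lower bounds, balancing principle, non-Gaussian noise

## 1 Introduction

We want to recover the solution $x$ of a linear ill-posed equation from data

$$y^\delta=Ax+\delta\xi, \tag{1}$$

where $\xi$ is random noise and the error is measured in a metric $d$. A regularization method [1] produces approximations $x_n^\delta$. Their error splits into an approximation error $d(x,x_n^0)\le\psi(n)$ and a propagated noise term $d(x_n^0,x_n^\delta)$. Lepskij's principle [2], [3] selects $n$ without knowledge of $\psi$.

Bauer and Munk [4] carried this principle over to metric vector spaces, motivated by total variation and by $L^p$ with $p\ne2$, including $p<1$. They compare its error, up to a logarithmic factor, with the value $\mathrm{OptRate}(\delta)$ at which the two error terms balance. This value is optimal in the sense that it minimizes an upper bound for one method. It is left open whether another method, designed for the metric at hand, can do better.

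For Hilbert norms and Gaussian noise such questions are well understood, see Pinsker [5], Donoho, Liu and MacGibbon [6], and, for general operators and source conditions, Ding and Mathé [7]. For other losses the results known to us rely on structure of the norm. We mention wavelet descriptions [8], localized frames built from the singular functions [9], and unitary invariance [10]. Juditsky and Nemirovski [11] treat general operators up to logarithmic factors, provided the solution set and the dual unit ball have suitable semidefinite descriptions.

Our aim is a lower bound that needs no such structure. The metric only has to come from an F-norm, so it need not be homogeneous or have convex balls. The noise coefficients are independent copies of a symmetric random variable with a finite $k$-th moment. For spectral cut-off, $k$-th moment risk and the class $\{x: d(x,x_n^0)\le\psi(n)\text{ for all }n\}$ we prove the following.

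- The balanced rate, formed with the exact noise term, is minimax for all F-norms, operators and $\psi$ **if and only if** the noise law satisfies two one-dimensional conditions (Theorems 14 and 15). Gaussian, uniform and Cantor noise satisfy both.
- If the metric comes from a norm in which Gaussian noise concentrates, no estimator gains more than a factor $\sqrt2$ asymptotically. This factor is attained in $l^2$ (Theorem 17).

In normed spaces the lower bound extends to Tikhonov, Showalter and Landweber regularization, under a qualification condition and a growth condition on the noise term (Theorem 18). Translation invariance cannot be dropped (Example 19).

Thus, under these assumptions, an adaptive bound of the kind given in [4] can be improved by at most its logarithmic factor. We do not study when that factor is necessary.

The main proof takes an independent copy of the propagated noise as the unknown solution. Exchanging solution and noise then leaves the data unchanged. This symmetry is folklore, and here it replaces all likelihood estimates. We combine it with the inequalities of Lévy and Hoffmann-Jørgensen and a moment comparison of classical type [12], [13], which we prove in the form needed for F-norms. The sharp constant uses the classical combination of a Gaussian prior with Anderson's inequality [5], [14], [15].

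Section 2 contains the model and the assumptions. In section 3 we prove the lower bound and its converse. Section 4 treats particular spaces and methods.

## 2 Assumptions

### 2.1 Preliminaries and Notation

Let $\mathcal X$ be a real vector space with metric $d$, and write $\|x\|=d(x,0)$.

**Assumption 1** (Metric)**.** *The metric comes from an F-norm. That is, $d(x,z)=\|x-z\|$, $\|ax\|\le\|x\|$ for $|a|\le1$, and $\|ax\|\to0$ as $a\to0$.*

This assumption is in force everywhere except in section 4.4.

**Remark 2.** Every metrizable topological vector space carries such a metric [16]. Examples are all norms, $\int|x|^p$ for $0<p<1$, and $\int\min\{1,|x|\}$ on a finite measure space. An F-norm is continuous on finite-dimensional subspaces and satisfies

$$\|ax\|\le(1+|a|)\|x\|,\qquad \|x\|\le\|2x\|\le\|x+z\|+\|x-z\|. \tag{2}$$

Let $\mathcal Y$ be a Hilbert space with orthonormal basis $\{v_j\}$, and let $A:\mathcal X\to\mathcal Y$ be linear. Suppose that $Au_j=\lambda_jv_j$ for some $u_j\in\mathcal X$ and $\lambda_j>0$. We read (1) as

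$$y_j^\delta=\langle Ax,v_j\rangle+\delta\xi_j,\qquad j\in\mathbb N.$$

The spectral cut-off solutions are

$$x_n^\delta=\sum_{j\le n}\lambda_j^{-1}y_j^\delta u_j,\qquad x_0^\delta=0.$$

A singular system is the main example. More generally, $x_n^\delta$ is the least squares solution in $V_n=\operatorname{span}\{u_1,\dots,u_n\}$, so no Hilbert structure on $\mathcal X$ is required.

Fix $k\ge1$. Throughout, the $\xi_j$ are independent with a common symmetric law $\mu$, and $0<\mathbb E|\xi_1|^k<\infty$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\mu$ and $k$.

### 2.2 Smoothness and Noise Behavior

Put $w_j=\delta\lambda_j^{-1}u_j$ and

$$S_n=x_n^\delta-x_n^0=\sum_{j\le n}\xi_jw_j,\qquad s_n=(\mathbb E\|S_n\|^k)^{1/k}.$$

For $x=\sum_j\theta_jw_j$ the data are $\delta(\theta_j+\xi_j)$. By (2) and symmetry, $s_n\ge s_1/2>0$ for $n\ge1$.

**Definition 3** (Balanced Rate and Minimax Risk)**.** Let $\psi:\mathbb N_0\to[0,\infty]$ be nonincreasing with limit $0$. Define

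$$M_\psi=\{x\in\mathcal X: d(x,x_n^0)\le\psi(n)\text{ for all }n\ge0\},\qquad \operatorname{Opt}(\delta)=\inf_{n\ge0}\max\{\psi(n),s_n\}.$$

For $M\subset\mathcal X$ let

$$e(M,\delta)=\inf_{\hat x}\sup_{x\in M}\big(\mathbb E\,d(\hat x,x)^k\big)^{1/k}.$$

The infimum is over all estimators, that is, all Borel maps from data sequences to $\mathcal X$. They may depend on $M$, $\delta$, $\mu$ and $d$.

Minkowski's inequality gives

$$e(M_\psi,\delta)\le2\operatorname{Opt}(\delta). \tag{3}$$

By dominated convergence, $\operatorname{Opt}(\delta)\to0$ as $\delta\to0$.

**Remark 4.** With $\psi(0)=\infty$, the class $M_\psi$ consists of the solutions satisfying [4, Assumption 1] with $\psi_x=\psi$. In [4], $s_n$ is bounded by an increasing function $\delta/\rho(n)$, and $\mathrm{OptRate}(\delta)$ is the value at which this function crosses $\psi$. A lower bound is only possible if this majorant is of the right order.

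If $\delta/\rho(n)=s_n$, monotonicity gives $\mathrm{OptRate}\le\operatorname{Opt}$, so our lower bounds apply to $\mathrm{OptRate}$. The condition $\rho(n+1)\ge C_{\rm speed}\,\rho(n)$ of [4] gives conversely $\operatorname{Opt}\le\mathrm{OptRate}/C_{\rm speed}$ when the crossing point is at least $1$.

The next two assumptions are invoked only where stated.

**Assumption 5** (Regular Tails)**.** *There is $C_T$ such that for all $a\ge0$*

$$\mathbb E\big(|\xi_1|^k\mathbf 1_{\{|\xi_1|>a\}}\big)\le C_T(1+a)^k\,\mathbb P\{|\xi_1|>a\}. \tag{T}$$

**Assumption 6** (Spread at Small Scales)**.** *There is $c_S\in(0,1)$ such that for every $\tau\in(0,1]$ there are possibly dependent random variables $\zeta,\zeta'$, each with law $\mu$, for which*

$$\mathbb P\{c_S\tau\le|\zeta-\zeta'|\le\tau\}\ge c_S. \tag{S}$$

**Remark 7.** Condition (T) holds for Gaussian, Laplace and bounded noise, and for Student noise with more than $k$ degrees of freedom. It is not implied by fast decay. It fails for a density made of bumps of unit width at the points $\pm i!$, however small their masses are.

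Condition (S) holds if $\mu$ has a nonzero absolutely continuous part with density $f$. Indeed, there is $h_0\in(0,1)$ with $\int\min\{f(z),f(z+h)\}\,dz\ge\frac12\int f$ for $|h|\le h_0$. We can therefore arrange $\zeta'=\zeta+h_0\tau$ with probability at least $\frac12\int f$.

It also holds for the Cantor law of $\sum_i\pm3^{-i}$, by changing one sign. It fails for every discrete law, since almost all of the mass then lies on a finite set.

## 3 Rates

### 3.1 Propagated Noise

Fix $m\ge1$. Write $Z_j=\xi_jw_j$, $S^*=\max_{i\le m}\|S_i\|$ and $Z^*=\max_{j\le m}\|Z_j\|$.

**Lemma 8.** *For all $v>0$,*

$$\mathbb P\{S^*>2v\}\le2\,\mathbb P\{\|S_m\|>v\},\qquad \mathbb P\{Z^*>2v\}\le2\,\mathbb P\{\|S_m\|>v\}, \tag{4}$$

$$\mathbb P\{S^*>4v\}\le\mathbb P\{S^*>v\}^2+\mathbb P\{Z^*>v\}. \tag{5}$$

*If $\|\cdot\|$ is a norm, $2v$ may be replaced by $v$ in (4).*

*Proof.* Consider the event that $i$ is the first index with $\|S_i\|>2v$. On it, by (2), one of $\|S_i\pm(S_m-S_i)\|$ exceeds $v$. Changing the signs of $Z_{i+1},\dots,Z_m$ preserves this event and the joint law. Summing over $i$ gives the first inequality.

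For the second, take the first $i$ with $\|Z_i\|>2v$ and change all other signs. For a norm use $\|2x\|=2\|x\|$.

For (5), suppose that $S^*>4v$ and $Z^*\le v$. Let $i$ be the first index with $\|S_i\|>v$. Then $\|S_i\|\le2v$, so $\max_{i<l\le m}\|S_l-S_i\|>2v$. For fixed $i$ this last event is independent of $Z_1,\dots,Z_i$ and implies $S^*>v$. Summing over $i$ proves (5). ∎

**Lemma 9.** *Assume (T). There is $c_0\in(0,1)$, depending only on $\mu$ and $k$, such that*

$$\mathbb P\{\|S_m\|>c_0s_m\}\ge c_0.$$

*Proof.* Choose $a_0>0$ with $p_0=\mathbb P\{|\xi_1|>a_0\}>0$, and put $\varepsilon=\min\{p_0/4,\,4^{-k-1}\}$. It suffices to show that $\mathbb P\{\|S_m\|>v\}\le\varepsilon$ implies $s_m\le Cv$.

By (4), each of $S^*$ and $Z^*$ then exceeds $2v$ with probability at most $2\varepsilon$. Independence gives

$$\sum_{j\le m}\mathbb P\{\|Z_j\|>2v\}\le-\ln(1-2\varepsilon)\le1.$$

Let $a_j=\sup\{a\ge0:\|aw_j\|\le2v\}$. Then $\|Z_j\|>2v$ exactly when $|\xi_j|>a_j$. Since $2\varepsilon<p_0$, we have $a_j>a_0$. On the event $|\xi_j|>a_j$, (2) yields $\|Z_j\|\le4v|\xi_j|/a_j$. Hence by (T)

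$$\mathbb E(Z^*)^k\le(2v)^k+C_T(4v)^k(1+a_0^{-1})^k\sum_{j\le m}\mathbb P\{|\xi_j|>a_j\}\le Cv^k.$$

For $z\ge2v$, inequality (5) gives

$$\mathbb P\{S^*>4z\}\le2\varepsilon\,\mathbb P\{S^*>z\}+\mathbb P\{Z^*>z\}.$$

Integrating against $kz^{k-1}\,dz$ we obtain

$$4^{-k}\,\mathbb E(S^*)^k\le(2v)^k+2\varepsilon\,\mathbb E(S^*)^k+Cv^k.$$

The expectation is finite and $2\varepsilon\le4^{-k}/2$. Thus $s_m\le Cv$. ∎

### 3.2 Lower Bound

For $n\ge1$ and $0<t<\infty$ put

$$K_{n,t}=\{x\in V_n:\ \|x-x_i^0\|\le t\text{ for }0\le i<n\}.$$

These sets increase with $n$, and $K_{n,t}\subset M_\psi$ whenever $t\le\psi(n-1)$.

**Definition 10** (Hard Prior)**.** A probability measure on $V_n$ is *$(r,p)$-hard* if every estimator satisfies $\mathbb P\{d(\hat x,x)\ge r\}\ge p$ when $x$ is drawn from this measure independently of the noise.

If $M$ carries an $(r,p)$-hard prior, then $e(M,\delta)\ge rp$.

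**Lemma 11** (Exchange Lemma)**.** *Assume (T), and let $C_0=32/c_0$. If $m\ge1$ and $t\ge C_0s_m$, then $K_{m,t}$ carries a $(c_0s_m/4,\ c_0/8)$-hard prior.*

*Proof.* Let $\xi'$ be an independent copy of $\xi$. Put $S=S_m$, and take $S'=\sum_{j\le m}\xi_j'w_j$ as the solution. The data are $\delta(\xi_j'+\xi_j)$ for $j\le m$ and $\delta\xi_j$ for $j>m$.

Exchanging $\xi_j$ and $\xi_j'$ for all $j\le m$ preserves the joint law and leaves the data unchanged. It exchanges $S$ and $S'$, and so it preserves the event

$$E=\{S\in K_{m,t},\ S'\in K_{m,t},\ \|S-S'\|>c_0s_m/2\}.$$

On $E$, one of $d(\hat x,S)$ and $d(\hat x,S')$ exceeds $c_0s_m/4$. By the exchange, the two possibilities have the same probability. Therefore

$$\mathbb P\{S'\in K_{m,t},\ d(\hat x,S')>c_0s_m/4\}\ge\mathbb P(E)/2.$$

The vectors $S-S'$ and $S+S'$ have the same law. So (2) and Lemma 9 give

$$\mathbb P\{\|S-S'\|>c_0s_m/2\}\ge c_0/2.$$

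Applying (4) to the summands in reverse order gives

$$\mathbb P\{S\notin K_{m,t}\}\le2\,\mathbb P\{\|S\|>t/2\}\le4s_m/t\le c_0/8.$$

Hence $\mathbb P(E)\ge c_0/4$. The law of $S'$ conditioned on $K_{m,t}$ is the required prior. ∎

The sequence $s_m$ may jump over the level we need. In that case a single coefficient is responsible, and the next lemma applies.

**Lemma 12.** *Assume (S). Let $j\le n$ and $r=\min\{t/2,\|w_j\|\}$. Then $K_{n,t}$ carries a $(c_Sr/4,\ c_S/4)$-hard prior.*

*Proof.* Choose $\tau\in(0,1]$ with $\|\tau w_j\|=r$. Let $x=\theta w_j$ with $\theta$ uniform on $[-2\tau,2\tau]$. Then $\|x\|\le2r\le t$, so $x\in K_{n,t}$.

Let $f(\theta,z)$ be the probability, over the remaining noise coefficients, that $d(\hat x,\theta w_j)\ge c_Sr/4$ when the solution is $\theta w_j$ and $\xi_j=z$. Take $\zeta,\zeta'$ from (S). Put $D=\zeta-\zeta'$ and $E=\{c_S\tau\le|D|\le\tau\}$.

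On $E$ we have $\|Dw_j\|\ge r/(1+c_S^{-1})\ge c_Sr/2$ by (2). The pairs $(\theta,\zeta)$ and $(\theta+D,\zeta')$ produce the same data. Hence

$$f(\theta,\zeta)+f(\theta+D,\zeta')\ge1\quad\text{on }E.$$

Integration over $|\theta|\le\tau$ gives

$$\int_{-2\tau}^{2\tau}f(\theta,\zeta)\,d\theta+\int_{-2\tau}^{2\tau}f(\theta,\zeta')\,d\theta\ge2\tau\mathbf 1_E.$$

Taking expectations, $8\tau\,\mathbb P\{d(\hat x,x)\ge c_Sr/4\}\ge2\tau c_S$. ∎

**Lemma 13.** *Assume (T) and (S). Every $K_{n,t}$ carries a $(c\min\{t,s_n\},\ c)$-hard prior.*

*Proof.* If $C_0s_n\le t$, apply Lemma 11. Otherwise let $m\in\{0,\dots,n-1\}$ be the largest index with $C_0s_m\le t$. By (2),

$$t/C_0<s_{m+1}\le s_m+\big(1+(\mathbb E|\xi_1|^k)^{1/k}\big)\|w_{m+1}\|.$$

If $s_m\ge t/(2C_0)$, apply Lemma 11 to $K_{m,t}\subset K_{n,t}$. If not, then $\|w_{m+1}\|\ge ct$ and Lemma 12 applies. ∎

**Theorem 14.** *Assume (T). There is $c>0$, depending only on $\mu$ and $k$, such that the following holds for every F-norm, every operator as in section 2.1, every $\psi$ and every $\delta>0$.*

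*(a) If (S) holds, then*

$$c\operatorname{Opt}(\delta)\le e(M_\psi,\delta)\le2\operatorname{Opt}(\delta).$$

*(b) Without (S), suppose that $\psi(0)\ge C_0s_1$ and that $s_{n+1}\le Qs_n$ for all $n\ge1$, where $Q\ge1$. Then $e(M_\psi,\delta)\ge cQ^{-1}\operatorname{Opt}(\delta)$.*

*(c) Suppose that (S) holds, $\mathcal X$ is complete, $A$ is continuous and $\psi(0)>0$. For every family of estimators $\hat x_\delta$ there is a single $x\in M_\psi$ with*

$$\limsup_{\delta\to0}\ \mathbb P\{d(\hat x_\delta,x)\ge c\operatorname{Opt}(\delta)\}\ge c.$$

*Proof.* (a) The upper bound is (3). We may assume $t=\operatorname{Opt}(\delta)>0$. Let $n$ be the first index with $\psi(n)<t$. The definition of $\operatorname{Opt}$ gives

$$s_n\ge t,\qquad n\ge1,\qquad\psi(n-1)\ge t. \tag{6}$$

So $K_{n,t}\subset M_\psi$, and Lemma 13 applies.

(b) Let $m\ge1$ be the largest index with $C_0s_m\le\psi(m-1)$. It exists because $\psi$ tends to $0$ and $s_m\ge s_1/2$. Lemma 11 with $t=C_0s_m$ gives $e(M_\psi,\delta)\ge cs_m$. Moreover $\psi(m)<C_0s_{m+1}\le C_0Qs_m$, so $\operatorname{Opt}(\delta)\le C_0Qs_m$.

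(c) Choose $\delta_i\to0$ such that the positive numbers $t_i=\operatorname{Opt}(\delta_i)$ satisfy $t_{i+1}\le t_i/2$. Let $n_i$ be as in (6). Draw independent elements $z_i\in K_{n_i,t_i/2}$ from the priors of Lemma 13 at the noise levels $\delta_i$.

The series $x=\sum_iz_i$ converges, since $\|z_i\|\le t_i/2$. For every $m$,

$$\|x-x_m^0\|\le\sum_{i:\,n_i>m}t_i/2\le\psi(m),$$

because the sum is at most its largest $t_i$. Thus $x\in M_\psi$.

Condition on $z=x-z_i$. Then $y\mapsto\hat x_{\delta_i}(y+Az)-z$ is an estimator of $z_i$ with the same error. Hence the probabilities

$$p_i(x)=\mathbb P\{d(\hat x_{\delta_i},x)\ge ct_i\mid x\}$$

satisfy $\mathbb E\,p_i(x)\ge c$. Fatou's lemma, applied to $1-p_i$, gives $\mathbb E\limsup_ip_i(x)\ge c$. So some $x$ has the stated property. ∎

Part (b) shows that under the speed condition of [4] even discrete noise is covered, as long as (T) holds.

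### 3.3 Admissible Noise Laws

We now show that the two conditions on the noise are exactly the right ones.

**Theorem 15.** *For a symmetric law $\mu$ with $0<\mathbb E|\xi_1|^k<\infty$ the following are equivalent.*

1. *(T) and (S) hold.*
2. *There is $c>0$ such that $e(M_\psi,\delta)\ge c\operatorname{Opt}(\delta)$ for all F-norms, all operators as in section 2.1, all $\psi$ and all $\delta$.*
3. *For every compact operator $A=\operatorname{diag}(\lambda_j)$ on $l^2$ with $\lambda_j>0$ and every positive $\psi$, with the error measured in $\|\cdot\|_\infty$,*
$$\liminf_{\delta\to0}\ e(M_\psi,\delta)/\operatorname{Opt}(\delta)>0.$$

*Proof.* Theorem 14(a) shows that 1 implies 2, and 2 clearly implies 3. Assume 3.

**Reduction to cubes.** Let $e_n(t)$ be the minimax risk in the maximum norm for estimating $\theta\in[-t,t]^n$ from $(\theta_j+\xi_j)_{j\le n}$. Let $b_n=(\mathbb E\max_{j\le n}|\xi_j|^k)^{1/k}$. We claim that for some $c_1\in(0,1)$

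$$e_n(t)\ge c_1\min\{t,b_n\}\qquad\text{for all }n\text{ and }t. \tag{7}$$

If not, there are $n_i,t_i$ with $e_{n_i}(t_i)/r_i\to0$, where $r_i=\min\{t_i,b_{n_i}\}$. Split $\mathbb N$ into consecutive blocks $B_i$ of length $n_i$, and let $N_i=\max B_i$. Choose $\varepsilon_i>0$ with $\varepsilon_{i+1}t_{i+1}\le\varepsilon_ir_i/(i+1)$. Put

$$\psi(j-1)=\varepsilon_it_i\quad\text{and}\quad\lambda_j=\Lambda_i\quad\text{for }j\in B_i,\qquad\delta_i=\varepsilon_i\Lambda_i.$$

Here $\Lambda_i$ decreases to $0$ so fast that $\delta_i\to0$ and $\Lambda_ib_{N_{i-1}}/\Lambda_{i-1}\le r_i/i$ for $i\ge2$.

At the noise level $\delta_i$ we have $\psi(n)\ge\varepsilon_it_i$ for $n<N_i$, and $s_n\ge\varepsilon_ib_{n_i}$ for $n\ge N_i$. Hence $\operatorname{Opt}(\delta_i)\ge\varepsilon_ir_i$.

Now estimate the coordinates before $B_i$ by $y_j^\delta/\lambda_j$ and those after $B_i$ by $0$. On $B_i$ use a rescaled, nearly optimal estimator for the cube. This gives

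$$e(M_\psi,\delta_i)\le\varepsilon_i\big(e_{n_i}(t_i)+2r_i/i\big),$$

which contradicts 3. So (7) holds.

**Tails.** Put $\varepsilon=\frac12(c_1/2)^k$. For $a\ge0$ let

$$p=\mathbb P\{|\xi_1|>a\},\qquad I=\mathbb E\big(|\xi_1|^k\mathbf 1_{\{|\xi_1|>a\}}\big).$$

If $p=0$ there is nothing to prove. If $p>\varepsilon$, then $I\le\varepsilon^{-1}p\,\mathbb E|\xi_1|^k$.

Otherwise take $n=\lfloor\varepsilon/p\rfloor$ and $t=b_n$, so that $\varepsilon/2\le np\le\varepsilon$. Projecting the observations onto the cube gives an error of at most $\min\{\max_{j\le n}|\xi_j|,\,2t\}$. By (7),

$$c_1^kt^k\le a^k+\varepsilon(2t)^k,\qquad\text{and hence}\qquad t^k\le2c_1^{-k}a^k.$$

On the other hand, the events on which exactly one $|\xi_j|$ exceeds $a$ yield

$$t^k\ge n(1-p)^{n-1}I\ge\frac{\varepsilon}{4p}\,I.$$

Together these inequalities prove (T).

**Small scales.** Let $c_2=c_1\min\{1,b_1\}$, and fix an integer $L$ with $(2/L)^k\le c_2^k/2$. For $\tau\in(0,1]$ put $t=\tau/4$ and $h=t/L$. Define

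$$J_i=[ih,(i+1)h),\qquad p_i=\mu(J_i),\qquad q_l=\sum_{i\in\mathbb Z}\min\{p_i,p_{i+l}\}.$$

Suppose that we observe $y=\theta+\xi_1$ with $|\theta|\le t$. Among the cells $J_i$ meeting $[y-t,y+t]$, select the leftmost one of largest mass. Let $\hat\xi$ be its smallest point in that interval, and put $\hat\theta=y-\hat\xi$.

If $\xi_1\in J_i$ and $J_{i+l}$ is selected, then $|l|\le2L$ and $p_{i+l}\ge p_i$. The error is always at most $2t$, and it is at most $2h$ if $|l|\le1$. So (7) gives

$$(c_2t)^k\le e_1(t)^k\le(2h)^k+(2t)^k\sum_{2\le|l|\le2L}q_l.$$

Thus $q_l\ge(c_2/2)^k/(8L)$ for some $l$ with $2\le|l|\le2L$.

Let $\mu_i$ be $\mu$ conditioned on $J_i$, where $p_i>0$. Both marginals of the measure

$$\sum_i\min\{p_i,p_{i+l}\}\,\mu_i\otimes\mu_{i+l}$$

are bounded by $\mu$. Adding the normalized product of the two remainders completes it to the law of a pair $(\zeta,\zeta')$ with marginals $\mu$. With probability at least $q_l$,

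$$\frac{\tau}{4L}=h\le|\zeta-\zeta'|\le(2L+1)h\le\tau.$$

As $L$ does not depend on $\tau$, this proves (S). ∎

## 4 The Lower Bound for Particular Spaces and Methods

### 4.1 Function Spaces

Let the noise be standard Gaussian and let $u_j\in L^p$. The value of $S_n$ at a point $\omega$ is a centered Gaussian variable. Therefore, for $0<p<\infty$,

$$\mathbb E\|S_n\|_{L^p}^p=\mathbb E|\xi_1|^p\ \delta^p\int\Big(\sum_{j\le n}\lambda_j^{-2}u_j(\omega)^2\Big)^{p/2}d\omega.$$

For $p\ge1$ and $k=p$ this is $s_n^p$. For $p<1$, $d(x,z)=\|x-z\|_{L^p}^p$ and $k=1$ it is $s_n$.

Theorem 14 thus gives the minimax risk on $M_\psi$ in $L^p$ explicitly, up to a factor depending only on $p$. The singular functions need not be localized or form a basis of $L^p$.

If $u_j\in W^{1,1}$, the same applies to the total variation norm $\|x\|_{L^1}+\sum_i\|\partial_ix\|_{L^1}$. One adds the corresponding integrals for the derivatives $\partial_iu_j$.

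### 4.2 The Best Constant

Let $\|\cdot\|$ be a norm and let the noise be standard Gaussian. Put

$$\bar s_n=\mathbb E\|S_n\|,\qquad\sigma_n=\sup_{\sum_jh_j^2\le1}\Big\|\sum_{j\le n}h_jw_j\Big\|,\qquad\eta_n=(\sigma_n/\bar s_n)^{2/3}.$$

The number $\eta_n$ does not depend on $\delta$. We use two classical facts.

- Gaussian concentration [12] gives $\operatorname{Var}\|S_n\|\le\sigma_n^2$ and $s_n\le\bar s_n+C\sigma_n$.
- Anderson's inequality [14] states that $\mathbb P\{\|G-z\|\le v\}\le\mathbb P\{\|G\|\le v\}$ for every finite-dimensional centered Gaussian vector $G$ and every $z$.

**Lemma 16.** *For all $n\ge1$ and $t>0$,*

$$e(K_{n,t},\delta)\ge(1-5\eta_n)\big(t^{-2}+\bar s_n^{-2}\big)^{-1/2}.$$

*Proof.* We may assume $\eta=\eta_n<1/5$. By Chebyshev's inequality, $\|S_n\|$ deviates from $\bar s_n$ by $\eta\bar s_n$ or more with probability at most $\eta$.

Take $x=\tau S_n'$, where $S_n'$ is an independent copy of $S_n$ and $\tau=t/((1+\eta)\bar s_n)$. The norm version of (4) gives $\mathbb P\{x\notin K_{n,t}\}\le2\eta$.

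Given the data, $x$ is distributed as a translate of $\beta S_n$ with $\beta=\tau/\sqrt{1+\tau^2}$. By Anderson's inequality every estimator satisfies

$$\mathbb P\{\|\hat x-x\|>(1-\eta)\beta\bar s_n\}\ge1-\eta.$$

Hence $e(K_{n,t},\delta)\ge(1-3\eta)(1-\eta)\beta\bar s_n$. Finally,

$$\beta\bar s_n=\big((1+\eta)^2t^{-2}+\bar s_n^{-2}\big)^{-1/2}\ge(1-\eta)\big(t^{-2}+\bar s_n^{-2}\big)^{-1/2}.\qquad∎$$

**Theorem 17.** *Let $\|\cdot\|$ be a norm and let the noise be standard Gaussian. If $\psi$ is positive and $\eta_n\to0$, then*

$$\liminf_{\delta\to0}\frac{e(M_\psi,\delta)}{\operatorname{Opt}(\delta)}\ge\frac1{\sqrt2}.$$

*The condition $\eta_n\to0$ holds in the $l^p$-norms, $1\le p\le\infty$, for every diagonal operator with nonincreasing $\lambda_j$ and $\lambda_{j+1}/\lambda_j\to1$. For $p=k=2$ and each such operator, equality holds for some $\psi$.*

*Proof.* Take $t$ and $n$ as in (6). Since $\psi$ is positive, $n\to\infty$ as $\delta\to0$. Then $\bar s_n\ge(1-o(1))s_n\ge(1-o(1))t$, and Lemma 16 gives the first claim.

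For the second, let $a=(\delta/\lambda_j)_{j\le n}$. The number of entries of $a$ above $\|a\|_\infty/2$ tends to infinity. We have $\sigma_n=\|a\|_q$, where $q=2p/(2-p)$ for $p<2$ and $q=\infty$ otherwise.

If $p<\infty$, then $\bar s_n\ge\sqrt{2/\pi}\,\|a\|_p$. Also $\|a\|_q/\|a\|_p\to0$, because $q>p$ and $\|a\|_\infty/\|a\|_p\to0$. If $p=\infty$, then $\bar s_n/\|a\|_\infty\to\infty$, because the expected maximum of a growing number of independent Gaussians diverges.

For the last claim let $n_0=0$ and $n_i=i!$ for $i\ge1$. Put $\psi(n)=1/i!$ for $n_{i-1}\le n<n_i$. Choose $\delta_i$ such that $s_{n_i}=1/i!$. Then $\delta_i\to0$ and $\operatorname{Opt}(\delta_i)=1/i!$.

Monotonicity of the $\lambda_j$ gives $s_{n_{i-1}}^2\le s_{n_i}^2/i$. On $M_\psi$, the estimator $\frac12(x_{n_{i-1}}^{\delta_i}+x_{n_i}^{\delta_i})$ therefore has mean squared error at most

$$s_{n_{i-1}}^2+\tfrac14\psi(n_{i-1})^2+\tfrac14s_{n_i}^2+\psi(n_i)^2=\big(\tfrac12+o(1)\big)\operatorname{Opt}(\delta_i)^2.\qquad∎$$

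### 4.3 Other Regularization Operators

Let $\mathcal X$ be a Banach space and let $\lambda_j$ decrease to $0$. Consider

$$\tilde x_\alpha^\delta=\sum_jh_\alpha(\lambda_j^2)\lambda_j^{-1}y_j^\delta u_j,$$

where the filters $h_\alpha$ are nondecreasing on $(0,\lambda_1^2]$ and satisfy

$$\tfrac12\min\{1,z/\alpha\}\le h_\alpha(z)\le\min\{1,z/\alpha\}. \tag{8}$$

This covers the Tikhonov filter $z/(z+\alpha)$ and the Showalter filter $1-e^{-z/\alpha}$. For $\lambda_1\le1$ and $1/\alpha\in\mathbb N$ it covers the Landweber filter $1-(1-z)^{1/\alpha}$.

We assume that $\sum_jh_\alpha(\lambda_j^2)\xi_jw_j$ converges in $k$-th mean, and we denote its $L^k$-norm by $\tilde s(\alpha)$. Let $\varphi$ be positive and nondecreasing, and suppose it is a qualification in the sense of [3]. This means that for some $\gamma\ge1$

$$(1-h_\alpha(z))\varphi(z)\le\gamma\varphi(\alpha)\qquad\text{for all }\alpha\text{ and }z. \tag{9}$$

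Let $\tilde M_\varphi$ be the set of those $x$ for which $\tilde x_\alpha^0$ exists and $\|x-\tilde x_\alpha^0\|\le\varphi(\alpha)$ for all $\alpha$. We compare the noise term with that of spectral cut-off, as is done in [17] for Hilbert norms.

**Theorem 18.** *In this setting assume (T) and (S). Let $\alpha$ and $\alpha/Q$ be parameters with $Q\ge1$ and $\tilde s(\alpha/Q)\le\frac Q4\tilde s(\alpha)$. Then*

$$\frac c\gamma\min\{\varphi(\alpha/Q),\ \tilde s(\alpha)\}\le e(\tilde M_\varphi,\delta)\le\varphi(\alpha)+\tilde s(\alpha).$$

*Proof.* The upper bound is Minkowski's inequality. Let $n$ be the number of indices $j$ with $\lambda_j^2\ge\alpha/Q$. By (8), $h_\alpha(\lambda_j^2)\le\frac2Qh_{\alpha/Q}(\lambda_j^2)$ for $j>n$.

By the contraction principle [12], multiplying independent symmetric summands by numbers in $[0,1]$ does not increase the $L^k$-norm of their sum. Hence

$$\tilde s(\alpha)\le s_n+\tfrac2Q\tilde s(\alpha/Q)\le s_n+\tfrac12\tilde s(\alpha).$$

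So $s_n\ge\tilde s(\alpha)/2$, and in particular $n\ge1$.

Put $t=\varphi(\alpha/Q)/\gamma$ and let $x\in K_{n,t}$. For any parameter $\beta$, the numbers $r_0=0$ and $r_j=1-h_\beta(\lambda_j^2)$ are nondecreasing. Summation by parts and (9) give

$$\|x-\tilde x_\beta^0\|=\Big\|\sum_{i=0}^{n-1}(r_{i+1}-r_i)(x-x_i^0)\Big\|\le r_nt\le r_n\varphi(\lambda_n^2)/\gamma\le\varphi(\beta).$$

Thus $K_{n,t}\subset\tilde M_\varphi$, and Lemma 13 completes the proof. ∎

For instance, suppose that $\varphi(2\alpha)=O(\varphi(\alpha))$ and $\tilde s(\alpha)\asymp\delta\alpha^{-b}$ with $b<1$ as $\alpha\to0$. Then a fixed $Q$ works for all small $\alpha$. At the balancing parameter the two bounds have the same order, so the balanced rate of the method is minimax.

### 4.4 Metrics without Translation Invariance

The framework of [4] does not ask for translation invariance. Our last example shows that the lower bound needs it. It rests on the known fact that a Hilbert norm is easier to estimate than the vector itself, see e.g. [18].

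**Example 19.** Let $\mathcal X=l^2$, $A=\operatorname{diag}(j^{-a})$ and $\psi(n)=n^{-b}$ with $a,b>0$. Take $k=1$, standard Gaussian noise and

$$d(x,z)=\big|\,\|x\|_2-\|z\|_2\big|+\sum_j2^{-j}|x_j-z_j|.$$

This metric induces the usual topology of $l^2$. Constants may now depend on $a$ and $b$.

A bound for the noise term on $M_\psi$ must hold at $x=0$, where $\mathbb E\,d(x_n^0,x_n^\delta)\ge c\,\delta n^{a+1/2}$. For small $\delta$ the balanced rate is therefore at least $c\,\delta^{b/(a+b+1/2)}$. However,

$$e(M_\psi,\delta)\le C\delta^{b/(a+b+1/4)}.$$

*Proof.* Put

$$R=\|x_n^0\|_2,\qquad\hat R=\big(\|x_n^\delta\|_2^2-\mathbb E\|S_n\|_2^2\big)_+^{1/2}.$$

Then $\hat R^2=(R^2+U+V)_+$, where $U=2\langle x_n^0,S_n\rangle$ and $V=\|S_n\|_2^2-\mathbb E\|S_n\|_2^2$. Reading $|U|/R$ as $0$ if $R=0$, we get

$$\mathbb E|\hat R-R|\le\mathbb E|U|/R+\mathbb E|V|^{1/2}\le2\delta n^a+2^{1/4}\delta n^{a+1/4}.$$

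Let $\hat x$ be a measurable minimizer over $V_n$ of

$$F(z)=\big|\,\|z\|_2-\hat R\,\big|+\sum_j2^{-j}|z_j-(x_n^\delta)_j|.$$

Then $d(\hat x,x_n^0)\le F(\hat x)+F(x_n^0)\le2F(x_n^0)$, and $\mathbb EF(x_n^0)\le C\delta n^{a+1/4}$. On $M_\psi$ this gives

$$\mathbb E\,d(\hat x,x)\le n^{-b}+C\delta n^{a+1/4}.$$

Choosing $n\asymp\delta^{-1/(a+b+1/4)}$ proves the claim. ∎
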